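\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SP}{\bm\Sigma_{\mathrm{PM}}}
\newcommand{\SL}{\bm\Sigma_{\mathrm{L}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Sharp Error Bounds for Optimal and\\ Linearized Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lan, Chiang, and Studer gave the best linear estimator for Bayesian probit regression and its mean-squared error (MSE) in closed form. We extend their analysis from linear estimators to \emph{all} estimators. For every design matrix, we enclose the error covariance of the posterior mean between the error covariances of two unquantized Gaussian models. If the signal-to-noise ratio (SNR) per measurement is $s\le1/2$, the two noise levels are the harmonic and arithmetic means of the inverse Fisher information, and both are best possible. This gives a closed-form expression for the optimal MSE with relative error at most $0.37s^2$, in every dimension and for every sample size. A design-independent upper bound of this form exists if and only if $s<1$. At every SNR, we also determine the worst-case ratio between the linear and the optimal MSE in terms of a coherence parameter of the design.
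\end{abstract}

\section{Introduction}
We study the recovery of $\mb x\in\mathbb R^N$ from the $M$ binary measurements
\begin{align}\label{eq:model}
\mb y=\sign(\mb D\mb x+\mb w).
\end{align}
The design $\mb D\in\mathbb R^{M\times N}$ is deterministic and arbitrary. The vectors $\mb x\sim\mathcal N(\mb 0,\mb C_{\mb x})$ and $\mb w\sim\mathcal N(\mb 0,\mb C_{\mb w})$ are independent, with invertible covariances. Let $\mb C_{\mb z}=\mb D\mb C_{\mb x}\mb D^T+\mb C_{\mb w}$, let $\bm\Lambda$ be its diagonal part, and put $\mb R=\bm\Lambda^{-1/2}\mb C_{\mb z}\bm\Lambda^{-1/2}$.

Lan, Chiang, and Studer \cite{lcs} showed that the linear minimum mean-squared error (L-MMSE) estimator is $\mb E^T\mb C_{\mb y}^{-1}\mb y$, with error covariance
\begin{align}\label{eq:lcs}
\SL=\mb C_{\mb x}-\mb E^T\mb C_{\mb y}^{-1}\mb E,\qquad
\mb E=\sqrt{2/\pi}\,\bm\Lambda^{-1/2}\mb D\mb C_{\mb x},\qquad
\mb C_{\mb y}=\tfrac2\pi\arcsin(\mb R),
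\end{align}
where the arcsine acts entrywise.\footnote{They also treat a smoothed sign function. That function is invertible, so optimal estimation in the smoothed model is a linear Gaussian problem. We therefore consider the binary model only.} Their theorem gives optimality among linear estimators. The best of all estimators is the posterior mean (PM), whose error covariance is $\SP=\Ex[\mathrm{Cov}(\mb x|\mb y)]$. Simulations in \cite{lcs} suggest that the two MSEs, $\tr\SL$ and $\tr\SP$, are close at low SNR. We ask what replaces \eqref{eq:lcs} for the PM estimator, and how much linearization can lose.

\subsection{Relevant Prior Art}
\subsubsection{Estimators}
The estimator of \cite{lcs} also appears in one-bit channel estimation \cite{li}, and it has been extended to Gaussian mixture priors \cite{gmm}. Durante \cite{durante} identified the probit posterior as a unified skew-normal distribution. Fesl, Koller, and Utschick \cite{fesl} found cases in which the PM estimator is linear and studied the gap numerically in other cases. Ding \emph{et al.} \cite{ding,ding2} gave a necessary and sufficient condition for linearity, which permits only pairwise correlation among the measurements. The exact PM formulas in \cite{durante,fesl,ding,ding2} involve $M$-dimensional orthant probabilities, and the MSE requires a further sum over all sign patterns.

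\subsubsection{Analytical Results}
For i.i.d.\ random designs, Barbier \emph{et al.} \cite{barbier} determined the limit of the optimal MSE as $M$ and $N$ grow proportionally. For fixed designs, the van Trees inequality and its weighted versions \cite{gill,bmz} give \emph{lower} bounds; see \cite{zeitler,wbcrb} for one-bit data. Dropping the arcsine from the off-diagonal entries of $\mb C_{\mb y}$ is a familiar low-SNR approximation \cite{mezghani,li}. We know of no earlier \emph{upper} bound on $\SP$ that matches these lower bounds uniformly over designs. The bound $\SP\preceq\SL$ does not do so: we show that it can be loose by an arbitrarily large factor at every SNR.

\subsection{Contributions}
Our main result is a nonasymptotic upper bound on $\SP$ for arbitrary $\mb D$, $\mb C_{\mb x}$, and $\mb C_{\mb w}$ (Theorem~\ref{thm:pm}). It implies that the low-SNR approximation just mentioned describes the \emph{optimal} estimator uniformly over all designs (Corollary~\ref{cor:closed}), although it does not uniformly describe the linear one. We then show that the estimator of \cite{lcs} is optimal among all estimators up to an explicit factor (Theorem~\ref{thm:lin}).

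Theorem~\ref{thm:sharp} shows that these results are sharp. The constant in our upper bound is optimal for $s\le1/2$. For $1/2<s<1$ we determine it only within a factor $1+0.274s^2$. For $s\ge1$ we determine the exponent with which it grows in the coherence.

\section{Optimal and Linearized Probit Regression}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product. Matrix norms are spectral norms. Fix any $s>0$ such that
\begin{align*}
\mb C_{\mb w}\succeq\bm\Lambda/(1+s),
\end{align*}
and call it the \emph{SNR}. For diagonal $\mb C_{\mb w}$, the condition says that $\mb d_m^T\mb C_{\mb x}\mb d_m/[\mb C_{\mb w}]_{mm}\le s$ for every row $\mb d_m^T$ of $\mb D$. The matrix $\mb G=((1+s)\mb R-\mb I)/s$ is positive semidefinite with unit diagonal. We define the \emph{coherence} as
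\[
\mu=\|\mb G\circ\mb G\circ\mb G\|\in[1,M].
\]
By the Schur product theorem, the entrywise powers satisfy
\begin{align}\label{eq:powers}
\mb 0\preceq\mb G^{\circ j}\preceq\mu\mb I\qquad(j\ge3).
\end{align}
Our bounds use the matrices
\begin{align*}
\mb S(\nu)=\Big(\mb C_{\mb x}^{-1}+\mb D^T\Big(\mb C_{\mb w}+\frac{\nu-1}{1+s}\bm\Lambda\Big)^{-1}\mb D\Big)^{-1},\qquad\nu>0.
\end{align*}
In the synthetic experiments of \cite{lcs}, the rows have unit norm, $\mb C_{\mb x}=\sigma_x^2\mb I$, and $\mb C_{\mb w}=\sigma_w^2\mb I$. One can then take $s=\sigma_x^2/\sigma_w^2$, so that $\mb G=\mb D\mb D^T$ and $\mb S(\nu)$ is the error covariance for unquantized measurements with noise variance $\nu\sigma_w^2$.

The inverse Fisher information about $u$ in one bit with $\Pr(y=1|u)=\Phi(u)$ is
\[
V(u)=\Phi(u)\Phi(-u)/\phi(u)^2 .
\]
In scalar expectations we always take $u\sim\mathcal N(0,s)$. The harmonic and arithmetic means of $V$ are
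\[
\nu_-=1/\Ex[1/V(u)],\qquad \nu_+=\Ex[V(u)].
\]
Put $\alpha=1-2/\pi$ and $\kappa=4/\pi-1<0.274$. We will see that
\begin{align}\label{eq:means}
\nu_-\ge\underline\nu:=\frac\pi2\sqrt{1+2\alpha s},\qquad\text{and}\qquad
\nu_+=\int_0^1\frac{2\,\mathrm dv}{1+(1-2s)v^2}\quad\text{if }s<1,
\end{align}
while $\nu_+=\infty$ if $s\ge1$. In particular, $\nu_+=\arccos(\frac s{1-s})/\sqrt{1-2s}$ for $s<1/2$, and $\nu_+=2$ for $s=1/2$.

\subsection{Posterior Mean Estimator}

\begin{thm}\label{thm:pm}
For all $M$, $N$, $\mb D$, $\mb C_{\mb x}$, and $\mb C_{\mb w}$, we have
\[
\mb S(\nu_-)\preceq\SP\preceq\mb S(\nu),\qquad
\nu=\begin{cases}
\nu_+,& s\le1/2,\\
(1+\kappa s^2)\,\nu_+,&1/2<s<1,\\
c_s\,\mu^{1-1/s}\sqrt{\log(e\mu)},& s\ge1,
\end{cases}
\]
where $c_s$ depends only on $s$.
\end{thm}

\begin{rem}
The lower bound is the classical van Trees inequality. The upper bounds are the new part. For $s<1$, they need no assumption on the conditioning or the coherence of the design.
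\end{rem}

\begin{proof}
Steps 1--3 reduce the upper bound to the construction of a random vector. Step 4 treats $s>1/2$. Steps 5 and 6 obtain the optimal constant for $s\le1/2$.

\emph{Step 1 (Normalization):}
Split $\mb w=\mb w'+\mb w''$ into independent centered Gaussian vectors, where $\mb w''$ has covariance $\bm\Lambda/(1+s)$. Set
\[
\mb u=\sqrt{1+s}\,\bm\Lambda^{-1/2}(\mb D\mb x+\mb w'),\qquad
\mb n=\sqrt{1+s}\,\bm\Lambda^{-1/2}\mb w''.
\]
Then $\mb y=\sign(\mb u+\mb n)$ and $\mb n$ is standard normal. We can write $\mb x=\mb A\mb g$ and $\mb u=\mb B\mb g$ with $\mb g$ standard normal and independent of $\mb n$. The covariance of $\mb u$ is $\mb K=\mb B\mb B^T=s\mb G$, so each $u_m$ has variance $s$.

Since $\mb S(\nu)$ is the conditional covariance of $\mb x$ given $\mb u+\sqrt\nu\,\mb n$, it equals $\mb A(\mb I+\mb B^T\mb B/\nu)^{-1}\mb A^T$. Consequently,
\begin{align}\label{eq:scale}
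\mb S(\nu)\preceq\mb S(\nu')\preceq(\nu'/\nu)\,\mb S(\nu)\qquad(\nu\le\nu').
\end{align}
The matrices $\SP$ and $\SL$ arise from their counterparts for $\mb g$ by the same congruence. We may thus assume $\mb x=\mb g$.

\emph{Step 2 (Variational Bound):}
Let
\[
h(v)=-(\log\Phi)''(v)=\phi(v)\big(\phi(v)+v\Phi(v)\big)/\Phi(v)^2 .
\]
This function is positive. It is at most one, because $1-h(v)$ is the variance of a standard normal variable conditioned to lie below $v$. The negative log-posterior of $\mb g$ has Hessian $\mb I+\mb B^T\mb H\mb B$, where $\mb H$ is diagonal with entries $h_m=h(y_mu_m)$.

The Brascamp--Lieb inequality \cite[Thm.~4.1]{bl} states that $\Var f\le\Ex[\nabla f^T(\nabla^2\Psi)^{-1}\nabla f]$ under a density proportional to $e^{-\Psi}$, where $\Psi$ is smooth and $\nabla^2\Psi\succ\mb 0$. Apply it to the posterior and average over $\mb y$. For every vector $\mb a$, this gives
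\begin{align}\label{eq:bl}
\mb a^T\SP\mb a\le\Ex\big[\mb a^T(\mb I+\mb B^T\mb H\mb B)^{-1}\mb a\big]
=\Ex\min_{\mb r\in\mathbb R^M}\Big\{\|\mb a-\mb B^T\mb r\|^2+\sum_m\frac{r_m^2}{h_m}\Big\}.
\end{align}
In the same way, $\mb a^T\mb S(\nu)\mb a=\min_{\mb p}\{\|\mb a-\mb B^T\mb p\|^2+\nu\|\mb p\|^2\}$. If $\Ex\mb r=\mb p$, then
\[
\Ex\|\mb a-\mb B^T\mb r\|^2=\|\mb a-\mb B^T\mb p\|^2+\Ex[(\mb r-\mb p)^T\mb K(\mb r-\mb p)].
\]
Hence $\SP\preceq\mb S(\nu)$ follows if, for every deterministic $\mb p$, we find a function $\mb r$ of $(\mb g,\mb y)$ with $\Ex\mb r=\mb p$ and
\begin{align}\label{eq:goal}
\mathcal C(\mb r):=\Ex\Big[(\mb r-\mb p)^T\mb K(\mb r-\mb p)+\sum_m\frac{r_m^2}{h_m}\Big]\le\nu\|\mb p\|^2 .
\end{align}

\emph{Step 3 (Scalar Identities):}
We use the representation \cite{owen}
\[
\Phi(u)\Phi(-u)=\frac1\pi\int_0^1\frac{e^{-u^2(1+t^2)/2}}{1+t^2}\,\mathrm dt .
\]
Both sides equal $1/4$ at zero and have derivative $\phi(u)(1-2\Phi(u))$. It follows that
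\begin{align}\label{eq:V}
V(u)=2\int_0^1\frac{e^{u^2(1-t^2)/2}}{1+t^2}\,\mathrm dt .
\end{align}
Let $\langle\cdot\rangle_u$ denote the average over $t\in[0,1]$ with density proportional to $e^{-u^2t^2/2}/(1+t^2)$. The exponential factor is nonincreasing in $t$, so
\begin{align}\label{eq:mom}
\langle t\rangle_u\le\langle t\rangle_0=\frac{2\log2}\pi,\qquad
\langle t^2\rangle_u\le\langle t^2\rangle_0=\kappa .
\end{align}
Jensen's inequality in \eqref{eq:V} gives $V(u)\ge\frac\pi2e^{\alpha u^2}$, whence $\nu_-\ge\underline\nu$. For $s\le1$, integration over $u$ gives
\[
\nu_+=\int_0^1\frac{2\,\mathrm dt}{(1+t^2)\sqrt{1-s+st^2}} .
\]
For $s<1$, the substitution $v=t/\sqrt{1-s+st^2}$ yields \eqref{eq:means}. The integral diverges at $s=1$. Since $V$ increases with $|u|$, we have $\nu_+=\infty$ for all $s\ge1$.

Now let $\Pr(y=\pm1|u)=\Phi(\pm u)$ and $\lambda_\pm=\phi(u)/\Phi(\pm u)$. Then $h(\pm u)=\lambda_\pm(\lambda_\pm\pm u)$, and so
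\begin{align*}
\Ex[h(yu)|u]&=\phi(u)(\lambda_++\lambda_-)=1/V(u),\\
\Var(h(yu)|u)&=\Phi(u)\Phi(-u)(\lambda_++\lambda_-)^2(\lambda_+-\lambda_-+u)^2=(\lambda_+-\lambda_-+u)^2/V(u).
\end{align*}
By \eqref{eq:V}, we have $\lambda_+-\lambda_-+u=(\log(\phi V))'(u)=-u\langle t^2\rangle_u$. Thus the variables $\theta_m=h_mV(u_m)$, which are independent given $\mb g$, satisfy
\begin{align}\label{eq:theta}
\Ex[\theta_m|\mb g]=1,\qquad\Var(\theta_m|\mb g)=u_m^2\langle t^2\rangle_{u_m}^2V(u_m).
\end{align}

The van Trees inequality \cite{gill} bounds $\SP$ from below by the inverse of the prior information plus the expected Fisher information. Here that inverse is $(\mb I+\mb B^T\mb B/\nu_-)^{-1}$, which proves the lower bound.

We also need the estimate
\begin{align}\label{eq:W}
1/h(v)\le W(v):=\sqrt\pi\,e^{v^2/2}\qquad(v\in\mathbb R).
\end{align}
It is equivalent to $F(v):=\phi(v)+v\Phi(v)-\sqrt2\,\Phi(v)^2\ge0$. We have $F(-\infty)=0$ and $F'=\Phi\cdot(1-2\sqrt2\phi)$, so it suffices to check the only local minimum, $v_0=\sqrt{\log(4/\pi)}\in(0.49,0.5)$. There $1/2<\Phi(v_0)\le1/2+v_0/\sqrt{2\pi}<0.7$. Therefore $F(v_0)\ge2^{-3/2}+0.49\cdot0.7-\sqrt2\cdot0.7^2>0$.

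\emph{Step 4 (The Range $s>1/2$):}
For $s<1$, take $r_m=p_m\theta_m$. Since $\theta_m^2/h_m=\theta_mV(u_m)$, relations \eqref{eq:mom} and \eqref{eq:theta} give
\[
\mathcal C(\mb r)\le\big(\nu_++s\kappa\,\Ex[u^2\langle t^2\rangle_uV(u)]\big)\|\mb p\|^2 .
\]
By \eqref{eq:V}, $u^2\langle t^2\rangle_uV=u^2V-uV'$ and $uV'\ge0$. Gaussian integration by parts shows that
\[
\Ex[u^2V-uV']=s\nu_+-(1-s)\Ex[uV']\le s\nu_+ .
\]
This proves \eqref{eq:goal} with $\nu=(1+\kappa s^2)\nu_+$.

For $s\ge1$, let $T=\sqrt{2\log(e\mu)}$ and $q=\Pr(|u|\le T)$, so that $1-q\le(e\mu)^{-1/s}\le e^{-1/s}$. Take $r_m=p_m\chi(u_m)$ with $\chi(u)=\mathbf 1\{|u|\le T\}/q$. As $\chi$ is even, the covariance matrix of the $\chi(u_m)$ is $\sum_{j\ge2}\chi_j^2\mb G^{\circ j}$, where the $\chi_j$ are its orthonormal Hermite coefficients and $\sum_{j\ge2}\chi_j^2=(1-q)/q$. By \eqref{eq:powers} and \eqref{eq:W},
\[
\mathcal C(\mb r)\le\Big(s\mu\,\frac{1-q}q+\frac{\sqrt\pi}{q^2}\cdot\frac{2T}{\sqrt{2\pi s}}\,(e\mu)^{1-1/s}\Big)\|\mb p\|^2 .
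\]
This proves the third case.

\emph{Step 5 (The Range $s\le1/2$):}
The choice $r_m=p_m\theta_m$ exceeds $\nu_+\|\mb p\|^2$ because the $\theta_m$ fluctuate given $\mb g$. We add a first correction that reduces this loss, and a second one, quadratic in $\mb g$, whose gain covers what remains.

Since $\langle t^2\rangle_u^2\le\langle t\rangle_u\langle t^3\rangle_u$, relations \eqref{eq:V}--\eqref{eq:theta} imply $\Var(\theta_m|\mb g)\le U(u_m)$, where
\[
U(u)=\frac{4\log2}\pi\,u^2\int_0^1\frac{t^3e^{u^2(1-t^2)/2}}{1+t^2}\,\mathrm dt .
\]
Step 6 shows that $\Ex[UW]:=\Ex[U(u)W(u)]$ is finite. Both $U$ and $W$ increase with $|u|$, so
\[
U(u_j)W(u_m)+U(u_m)W(u_j)\le U(u_j)W(u_j)+U(u_m)W(u_m).
\]
The pair $(u_j,u_m)$ is exchangeable. Hence
\begin{align}\label{eq:rearr}
\Ex[U(u_j)W(u_m)]\le\Ex[UW].
\end{align}
Let $\eta(u)=(u^2/s-1)/\sqrt2$, so that $\Ex[\eta(u)^2]=1$ and $\Ex[\eta(u_j)|u_m]=G_{mj}^2\eta(u_m)$. Define
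\[
c=\Ex[V(u)\eta(u)]=\sqrt2\,s\,\nu_+'(s),\qquad
\tau=\Ex[W(u)\eta(u)^2]=\frac{\sqrt\pi\,(1+s^2/2)}{(1-s)^{5/2}} .
\]
The formula for $c$ follows by differentiating the $\mathcal N(0,s)$ density in $s$.

Every centered quadratic form $\zeta$ in $\mb g$ satisfies
\begin{align}\label{eq:chaos}
\Ex[\zeta^2W(u_m)]\le\tau\,\Ex[\zeta^2].
\end{align}
To see this, write $\zeta=\zeta_0\eta(u_m)+\zeta_1u_m/\sqrt s+\zeta_2$. Here $\zeta_0$ is a constant, while $\zeta_1$ and $\zeta_2$ are a linear form and a centered quadratic form in the part of $\mb g$ that is independent of $u_m$. The three terms are orthogonal given $u_m$. The weight $W(u_m)$ multiplies their second moments by $\tau$, $\sqrt\pi(1-s)^{-3/2}$, and $\sqrt\pi(1-s)^{-1/2}$, respectively, and $\tau$ is the largest of these factors.

Put $\mb Q=(\tau\mb I+\mb K)^{-1}$ and $\mb P=\mb K\mb Q=\mb I-\tau\mb Q$. With $e_m=p_m(\theta_m-1)$ and $\xi_m=p_m\eta(u_m)$, choose
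\[
\mb r=\mb p+\tau\mb Q\mb e-c\,\mb Q\bm\xi .
\]
Then $\Ex\mb r=\mb p$. Given $\mb g$, the vector $\bm\xi$ is fixed and the $e_m$ are independent and centered. Therefore
\begin{align}\label{eq:first}
\Ex[(\mb r-\mb p)^T\mb K(\mb r-\mb p)]\le\tau^2\,\Ex[U]\sum_mp_m^2[\mb Q\mb K\mb Q]_{mm}+c^2\,\Ex[\bm\xi^T\mb Q\mb K\mb Q\bm\xi].
\end{align}
For the other part of $\mathcal C(\mb r)$, write $r_m=p_m\theta_m-f_m$ with $\mb f=\mb P\mb e+c\,\mb Q\bm\xi$. By \eqref{eq:W},
\begin{align}\label{eq:second}
r_m^2/h_m\le p_m^2\theta_mV(u_m)-2p_mV(u_m)f_m+W(u_m)f_m^2 .
\end{align}
We sum over $m$ and take expectations. The first term contributes $\nu_+\|\mb p\|^2$. As $\Ex[V(u_m)\eta(u_j)]=cG_{mj}^2$, the second term contributes $-2c^2\Gamma$, where
\[
\Gamma=\mb p^T(\mb Q\circ\mb G\circ\mb G)\mb p=\Ex[\bm\xi^T\mb Q\bm\xi].
\]
By \eqref{eq:rearr} and \eqref{eq:chaos}, the third term contributes at most
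\[
\Ex[UW]\sum_mp_m^2[\mb P^2]_{mm}+c^2\tau\,\Ex[\bm\xi^T\mb Q^2\bm\xi].
\]
Now add \eqref{eq:first}, and use $\mb Q\mb K\mb Q+\tau\mb Q^2=\mb Q$ and $\tau\mb Q\mb K\mb Q+\mb P^2=\mb P$. The result is
\begin{align}\label{eq:total}
\mathcal C(\mb r)\le\nu_+\|\mb p\|^2-c^2\Gamma+\max\{\tau\Ex[U],\Ex[UW]\}\sum_mp_m^2P_{mm}.
\end{align}

Fiedler's inequality \cite{fiedler} states that $\mb Q\circ\mb Q^{-1}\succeq\mb I$ for every real symmetric positive definite $\mb Q$. In our case it reads
\[
\mb Q\circ\mb K\succeq\mb I-\tau\diag(\mb Q)=\diag(\mb P),
\]
where $\diag$ denotes the diagonal part. The entrywise product with $\mb G$ preserves this inequality and leaves its right side unchanged. Thus $s\Gamma\ge\sum_mp_m^2P_{mm}$. In view of \eqref{eq:total}, the bound \eqref{eq:goal} holds with $\nu=\nu_+$ provided that
\begin{align}\label{eq:scalar}
\max\{F_1(s),F_2(s)\}\le2\nu_+'(s)^2,\qquad F_1=\tau\Ex[U]/s,\quad F_2=\Ex[UW]/s .
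\end{align}

\emph{Step 6 (Proof of \eqref{eq:scalar}):}
Let $\gamma=4\log2/\sqrt\pi$. From $\Ex[u^2e^{bu^2/2}]=s(1-bs)^{-3/2}$ for $bs<1$, we obtain
\[
F_1(s)=\frac{\gamma\,(1+s^2/2)}{(1-s)^{5/2}}\int_0^1\frac{t^3\,\mathrm dt}{(1+t^2)(1-s+st^2)^{3/2}},\qquad
F_2(s)=\gamma\int_0^1\frac{t^3\,\mathrm dt}{(1+t^2)(1-2s+st^2)^{3/2}} .
\]
Moreover, $\nu_+'(s)=4\int_0^1v^2(1+(1-2s)v^2)^{-2}\,\mathrm dv$. All three functions are log-convex on $[0,1/2]$, being products and mixtures of log-convex functions. Since $\nu_+'(1/2)=4/3$ and $\nu_+''(1/2)=16/5$, the tangent to $\log\nu_+'$ at $1/2$ gives
\[
2\nu_+'(s)^2\ge\ell(s):=\tfrac{32}9\exp\!\big(\tfrac{24}5(s-\tfrac12)\big).
\]
As $\log\ell$ is affine, it suffices to verify $F_1,F_2\le\ell$ at the two endpoints:
\begin{align*}
F_1(0)=F_2(0)&=\gamma(1-\log2)/2<0.25<\ell(0),\\
F_1(1/2)&=18\gamma\big(\tfrac23-\tfrac5{6\sqrt2}\big)<2.2<\tfrac{32}9,\\
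F_2(1/2)&=\sqrt{8\pi}\,\log2<3.48<\tfrac{32}9 .
\end{align*}
This completes the proof.
\end{proof}

At low SNR, the two bounds merge into a single expression. It is \eqref{eq:lcs} with the arcsine removed from the off-diagonal entries.

\begin{cor}\label{cor:closed}
Let $\widetilde{\bm\Sigma}=\mb C_{\mb x}-\mb E^T\big(\frac2\pi\mb R+(1-\frac2\pi)\mb I\big)^{-1}\mb E$. If $s\le1/2$, then
\[
(1-0.07s^2)\,\widetilde{\bm\Sigma}\preceq\SP\preceq(1+0.37s^2)\,\widetilde{\bm\Sigma}.
\]
\end{cor}
\begin{proof}
Put $\nu_0=\frac\pi2(1+\alpha s)$. Since $(\nu_0-1)/(1+s)=\pi/2-1$, the matrix inversion lemma gives $\widetilde{\bm\Sigma}=\mb S(\nu_0)$. For every $s>0$,
\begin{align}\label{eq:nu0}
1\le\nu_0/\underline\nu=\sqrt{1+\alpha^2s^2/(1+2\alpha s)}\le1+0.07s^2 .
\end{align}
By \eqref{eq:means}, $\nu_+$ is a power series in $s$ with positive coefficients, and its first two terms sum to $\nu_0$. Hence $(\nu_+-\nu_0)/s^2$ is at most its value at $s=1/2$, which is $10-3\pi<0.37\cdot\pi/2$. Now apply Theorem~\ref{thm:pm} and \eqref{eq:scale}.
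\end{proof}

\begin{rem}
The formulas \eqref{eq:lcs} do not extend to logistic noise \cite[Rem.~1]{lcs}, but Step 2 does. There $1/h_m=2+2\cosh(\mb d_m^T\mb x)$ does not depend on $y_m$. A deterministic $\mb r$ in \eqref{eq:bl} gives, at every SNR,
\[
\SP\preceq\Big(\mb C_{\mb x}^{-1}+\sum_m\frac{\mb d_m\mb d_m^T}{2+2\exp(\mb d_m^T\mb C_{\mb x}\mb d_m/2)}\Big)^{-1}.
\]
\end{rem}

\subsection{Linear Minimum Mean-Squared Error Estimator}
We next compare the estimator of \cite{lcs} with all estimators. Define
\[
\rho=\frac s{1+s},\qquad\delta=(1+s)(\arcsin\rho-\rho),\qquad\nu_{\mathrm L}(\mu)=\nu_0+(\mu-1)\delta .
\]

\begin{thm}\label{thm:lin}
For every instance of \eqref{eq:model} and at every SNR,
\[
\SP\preceq\SL\preceq\frac{\nu_{\mathrm L}(\mu)}{\nu_-}\,\SP,\qquad\text{and}\qquad
\frac{\nu_{\mathrm L}(\mu)}{\nu_-}\le1+0.07s^2+0.11(\mu-1)s^3 .
\]
\end{thm}
\begin{proof}
The first inequality is the optimality of the PM estimator. For the second, use the normalization of Step 1 and write $\arcsin t=t+\sum_{j\ge3}a_jt^j$, where $a_j\ge0$. The off-diagonal entries of $\mb R$ are those of $\rho\mb G$. Comparing entries in \eqref{eq:lcs} gives $\frac\pi2(1+s)\mb C_{\mb y}=\mb K+\bm\Xi$, where
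\begin{align}\label{eq:Xi}
\bm\Xi=(\nu_0-\delta)\mb I+(1+s)\sum_{j\ge3}a_j\rho^j\mb G^{\circ j},\qquad\nu_0-\delta=(1+s)\arccos\rho>0 .
\end{align}
Since $\Ex[\mb y\mb g^T]=(\frac\pi2(1+s))^{-1/2}\mb B$, we obtain
\begin{align}\label{eq:SL}
\SL=\mb I-\mb B^T(\mb K+\bm\Xi)^{-1}\mb B=(\mb I+\mb B^T\bm\Xi^{-1}\mb B)^{-1}.
\end{align}
By \eqref{eq:powers}, $\bm\Xi\preceq\nu_{\mathrm L}(\mu)\mb I$. Thus $\mb S(\nu_-)\preceq\SP\preceq\SL\preceq\mb S(\nu_{\mathrm L}(\mu))$. As $\mb B\ne\mb 0$, this forces $\nu_-\le\nu_{\mathrm L}(\mu)$, and \eqref{eq:scale} gives the claim. The numerical bound follows from \eqref{eq:means}, \eqref{eq:nu0}, and $\delta\le(1+s)\rho^3/(6(1-\rho^2))\le s^3/6$.
\end{proof}

\subsection{Sharpness}
All the examples below have $\mb C_{\mb x}=\mb I$, $\mb C_{\mb w}=\mb I$, and rows of squared norm $s$, so that we can take $\mb B=\mb D$.

\begin{thm}\label{thm:sharp}
Fix $s>0$.
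\begin{enumerate}
\item[(a)] If $\SP\preceq\mb S(\nu)$ for all such designs, then $\nu\ge\nu_+$. In particular, no finite $\nu$ works when $s\ge1$.
\item[(b)] If $s\ge1$, there are designs with $\mu\to\infty$ for which $\SP\preceq\mb S(\nu)$ requires $\nu\ge\mu^{1-1/s-o(1)}$.
\item[(c)] If $\SP\succeq\mb S(\nu)$ for all such designs, then $\nu\le\nu_-$.
\item[(d)] For every integer $L\ge1$, there are designs with $\mu\to L$ and $\tr\SL/\tr\SP\to\nu_{\mathrm L}(L)/\nu_-$.
\end{enumerate}
\end{thm}

\begin{rem}
By (d), the ratio of the two MSEs is unbounded over designs at every fixed SNR. For $s\le1$, its worst-case excess over one is $\Theta((\mu-1)s^3)+O(s^2)$ at integer values of the coherence. Low SNR alone therefore does not make linearization nearly optimal.
\end{rem}

\begin{proof}
We use one family of designs for (a) and (b), and another for (c) and (d).

\emph{Step 1 (One Repeated Measurement):}
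Let $N=1$ and let all entries of $\mb D$ equal $\sqrt s$. Then $\mu=M$ and $\mb S(\nu)\le\nu/(Ms)$. For (a), we use the weighted van Trees argument \cite{bmz,gill}. If $\psi$ is smooth with compact support, integration by parts gives
\[
\Ex[\psi(x)]=\Ex\big[(\hat x-x)\big(\psi'(x)-x\psi(x)+\psi(x)\,\partial_x\log p(\mb y|x)\big)\big]
\]
for every estimator $\hat x$. The score has conditional mean zero and conditional variance $Ms/V(\sqrt s\,x)$. By the Cauchy--Schwarz inequality,
\[
\SP\ge\frac{(\Ex\psi)^2}{\Ex[(\psi'-x\psi)^2]+Ms\,\Ex[\psi^2/V(\sqrt s\,x)]}.
\]
Take $\psi(x)=\chi(x)V(\sqrt s\,x)$ with a smooth cutoff $0\le\chi\le1$. Then $\liminf_{M\to\infty}Ms\,\SP\ge\Ex[\chi(x)V(\sqrt s\,x)]$. Letting $\chi\uparrow1$ proves (a).

For (b), put $t=\sqrt{2\log(M)/s}$. Given $x\ge t$, all measurements equal $+1$ with probability at least $1-M\Phi(-\sqrt{2\log M})\ge1/2$. Every estimator is constant on that event. Integrating over $x\in[t,t+1]$ gives $\SP\ge\phi(t+1)/24=M^{-1/s-o(1)}$, which proves (b).

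\emph{Step 2 (Linear Error for Nearly Orthogonal Rows):}
Let $N\to\infty$ and $M_0=\lceil N^{5/4}\rceil$. Draw independent uniform unit vectors $\mb v_1,\dots,\mb v_{M_0}\in\mathbb R^N$, and use each row $\sqrt s\,\mb v_i^T$ exactly $L$ times. Thus $M=LM_0$, and the mean eigenvalue of $\mb D^T\mb D$ is $\lambda=Ms/N$, which has order $N^{1/4}$.

We have $\Pr(|\mb v_i^T\mb v_j|>t)\le2e^{-Nt^2/2}$ for $i\ne j$. Hence, on an event $\mathcal A$ of probability $1-o(1)$, all these inner products are at most $3\sqrt{\log(N)/N}$ in absolute value. On $\mathcal A$, a bound on row sums gives $\|\mb G^{\circ j}-\mb J\|=o(1)$ uniformly in $j\ge3$, where $\mb J=\mb I_{M_0}\otimes\mb 1_L\mb 1_L^T$. Therefore $\mu\to L$.

By \eqref{eq:Xi}, $\bm\Xi$ differs by $o(1)$ in norm from $\bm\Xi_0=(\nu_0-\delta)\mb I+\delta\mb J$. This matrix is uniformly positive definite and satisfies $\bm\Xi_0\mb D=\nu_{\mathrm L}(L)\mb D$. Jensen's inequality for the eigenvalues in \eqref{eq:SL} now shows that, on $\mathcal A$,
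\begin{align}\label{eq:linlow}
\tr\SL\ge(1-o(1))\,\nu_{\mathrm L}(L)\,N/\lambda .
\end{align}

\emph{Step 3 (Optimal Error for Nearly Orthogonal Rows):}
By \eqref{eq:bl}, $\tr\SP\le\Ex\tr(\mb I+\mb X)^{-1}$ with $\mb X=\mb D^T\mb H\mb D$. We average this bound over the design. Let $\mb X'$ be the compression of $\mb X$ to the orthogonal complement of $\mb x$. By eigenvalue interlacing,
\[
\tr(\mb I+\mb X)^{-1}\le1+\tr(\mb I+\mb X')^{-1}.
\]
Given $\mb x$, the matrix $\mb X'$ is a sum of $M_0$ independent positive semidefinite matrices of norm at most $Ls$. By rotational invariance, its conditional mean is $\omega\mb I_{N-1}$, where
\[
\omega=\frac{Ms}{N-1}\,\Ex\bigg[\frac{1-(\mb v_1^T\mb x)^2/\|\mb x\|^2}{V(\sqrt s\,\mb v_1^T\mb x)}\,\bigg|\,\mb x\bigg].
\]
By Chebyshev's inequality, $|\|\mb x\|^2/N-1|\le N^{-1/4}$ outside an event of probability at most $2N^{-1/2}=o(1/\lambda)$. Uniformly over such $\mb x$, the variable $\mb v_1^T\mb x$ converges in law to $\mathcal N(0,1)$. Since $1/V$ is bounded and continuous, $\omega=(1+o(1))\lambda/\nu_-$.

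For a sum as above, the matrix Chernoff inequality \cite{tropp} gives
\[
\Pr\big(\lambda_{\min}(\mb X')\le(1-\epsilon)\omega\,\big|\,\mb x\big)\le Ne^{-\epsilon^2\omega/(2Ls)}\qquad(0<\epsilon<1).
\]
With $\epsilon=N^{-1/10}$, this probability is also $o(1/\lambda)$. On the two exceptional events we bound the trace by $N$. As $N/\lambda\to\infty$, the average of $\tr\SP$ over designs is at most $(1+o(1))\nu_-N/\lambda$. Because $\Pr(\mathcal A)\to1$, some design in $\mathcal A$ satisfies
\begin{align}\label{eq:pmup}
\tr\SP\le(1+o(1))\,\nu_-N/\lambda .
\end{align}
Jensen's inequality gives $\tr\mb S(\nu)\ge N/(1+\lambda/\nu)$, so \eqref{eq:pmup} proves (c). Together with \eqref{eq:linlow} and Theorem~\ref{thm:lin}, it proves (d).
\end{proof}

\section{Numerical Results}
Table~\ref{tab} evaluates our closed-form constants; it involves no simulation. By \eqref{eq:scale}, the upper and lower bounds on the optimal MSE differ by a factor of at most $\nu_+/\underline\nu$. For every design, they thus agree within $0.3\%$ at $s=0.1$, within $2\%$ at $s=0.25$, and within $9.1\%$ at $s=0.5$.

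\begin{table}[h]
\centering
\caption{Constants in Theorems~\ref{thm:pm} and \ref{thm:lin}, rounded outward.}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
SNR $s$ & lower bound on $\nu_-$ & upper bound on $\nu_+$ & upper bound on $\tr\SL/\tr\SP$\\
\midrule
$0.1$ & $1.626$ & $1.632$ & $1.0007+0.00009\,(\mu-1)$\\
$0.25$ & $1.707$ & $1.741$ & $1.0035+0.0010\,(\mu-1)$\\
$0.5$ & $1.834$ & $2$ & $1.0121+0.0054\,(\mu-1)$\\
$1$ & $2.064$ & $\infty$ & $1.0376+0.0229\,(\mu-1)$\\
\bottomrule
\end{tabular}
\end{table}

The last column accounts for the low-SNR behavior reported in \cite{lcs}, whose synthetic experiments have $M\le200$. Since $\mu\le M$, the L-MMSE estimator is within $2\%$ of optimal at $-10$\,dB for every design of that size.

\section{Conclusions}
Below $0$\,dB, optimal estimation from probit measurements is comparable to estimation from unquantized measurements with larger noise, uniformly over all designs. From $0$\,dB on, no such uniform comparison holds. Up to $s=1/2$, the exact limits for the noise factor are the harmonic and arithmetic means of the inverse Fisher information. At every SNR, linearization costs at most the factor $\nu_{\mathrm L}(\mu)/\nu_-$, which is approached at every integer coherence. It remains open whether $\SP\preceq\mb S(\nu_+)$ also holds for $1/2<s<1$.

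\end{document}
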